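# Communication Limits of Oblivious Updates under Non-Linear Storage Codes over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage node that has missed some modifications must refresh its contents from other nodes, none of which knows what was modified. For one modified $q$-ary symbol, Nakkiran, Shah and Rashmi showed that this takes $2\log q$ bits under linear codes, and $2k\log q$ bits under linear $(n,k)$ MDS codes with $k$ helpers. We remove the linearity assumption and allow $t$ modified symbols and $d\ge k$ helpers. For MDS codes with $k$ helpers, the least download of a zero-error, non-interactive protocol is $c_k\,t\log q$. Here $c_k=\frac{k+2}{k+1}$ for even $k$ and $c_k=\frac{k(k+3)}{k^2+2k-1}$ for odd $k$, so the saving over linear codes is a factor of nearly $2k$. We also determine the least non-interactive download for MDS codes with $d\ge 2k-2$ and for codes with unrestricted storage, and the least interactive download for MDS codes. The lower bounds hold for every alphabet, and the one for $d=k$ uses Tian's recent converse for regenerating codes. The constructions approach these bounds for long messages over sufficiently large, suitably chosen alphabets.

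## I. Introduction

Distributed storage systems spread an encoded message over $n$ nodes so that any $k$ of them can recover it. A node that is offline while the message is edited returns with stale contents. If no log of edits is kept, it must catch up from helpers that hold only their own current data. This task is called an *oblivious update*.

Nakkiran, Shah and Rashmi [1] introduced the problem and solved it for one modified symbol and codes linear over the message alphabet $\mathbb F_q$. The optimal download is $2\log q$ bits in general, and $2k\log q$ bits for maximum-distance-separable (MDS) codes with $k$ helpers. They left open multiple modifications, non-linear codes and interaction.

The later work known to us keeps the encoding linear. Prakash and Médard [2] treat $t$ modifications with a single sender who knows the whole message. They obtain $2t\log q$ bits for large fields and stored functions of rank at least $2t$. They also report an extended version of [1] that covers regenerating codes with $t=1$. Ghosh and Natarajan [3] study small fields. Dubey [4] reduces the download to $k\log q$ with entangled quantum helpers when nodes store two symbols, and asks about more than $k$ helpers.

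This paper considers arbitrary encodings, any number $t$ of modifications and $d\ge k$ helpers. Put $r=d-k+1$, and define the *cost* as the download divided by $t\log q$. The table gives the infimum of the cost over message lengths and alphabets. All rows but the first are proved here, for every $n>d$ and $t\ge1$.

| Codes | Protocol | Least cost |
|---|---|---|
| $\mathbb F_q$-linear MDS, $d=k$, $t=1$ [1] | one-way | $2k$ |
| additive MDS | one-way | $\frac{2d}{kr}$ |
| all MDS, $d=k$ | one-way | $c_k$ |
| all MDS, $d\ge2k-2$ | one-way | $\frac{4d}{k(2d-k+1)}$ |
| all codes | one-way | $\frac{4d}{k(2d-k+1)}$ |
| all MDS | interactive | $\frac{d}{kr}$ |

For one-way updates of MDS codes with $k<d<2k-2$, our bounds are within a factor $5/4$ of each other.

For $d=k$, the drop from $2k$ to $2$ is elementary: each symbol is encoded separately. The drop from $2$ to $c_k=1+O(1/k)$ is the main construction, and no additive code achieves it when $k\ge2$. The converse and the construction both relate the problem to exact-repair regenerating codes [5] with storage $\alpha$ and per-helper bandwidth $\beta$ satisfying $\alpha\le2r\beta$.

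We borrow several tools. The lower bounds extend the confusability arguments of [1], and use the averaging behind Han's inequality [16] and the outer bounds of [5], [6]. The constructions use known regenerating codes [8]–[10], piggybacking [14], and Behrend's spheres [12], whose use in communication protocols goes back to [13]. Letting the receiver choose a hash, as our interactive protocol does, is an idea from Orlitsky's work [15].

Section II gives the model and an example. Sections III and IV treat unrestricted codes, and Sections V and VI treat MDS codes.

## II. Problem Description

### A. Problem Setting

Fix $n>d\ge k\ge1$ and $t\ge1$. A message $m$ has $B\ge2t$ symbols from an alphabet of size $q\ge2$. Node $i$ stores $f_i(m)$, where the $f_i$ are arbitrary functions, any $k$ of which determine $m$. The code is *MDS* if $k$ divides $B$ and each $f_i$ takes at most $q^{B/k}$ values. It is *additive* if the alphabet is an abelian group and each $f_i$ is a homomorphism.

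A *task* $(s,D)$ consists of a stale node $s$ and a set $D$ of $d$ other nodes, the helpers. Node $s$ holds $f_s(m)$ and helper $i$ holds $f_i(m')$, where $m$ and $m'$ differ in at most $t$ symbols. For every task and every such pair of messages, node $s$ must compute $f_s(m')$ without error.

In a *one-way* protocol, the model of [1], each helper sends one function of its contents. The function may depend on the task. The download $\gamma$ is the sum of the logarithms of the sizes of the ranges of these functions, maximized over tasks.

In an *interactive* protocol, the stale node and the helpers exchange bits. Each bit depends on the speaker's contents and the earlier bits. The earlier bits determine who speaks and when the protocol stops. Here $\gamma$ is the worst-case number of bits sent by helpers. In both models the cost is $\gamma/(t\log q)$.

An $(n,k,d)$ *exact-repair code* with parameters $(F,\alpha,\beta)$ encodes one of $2^F$ files into $n$ nodes, each taking at most $2^\alpha$ values. Any $k$ nodes determine the file. For each task $(s,D)$, the contents of $s$ are determined by one function of each helper's contents, and each of these functions takes at most $2^\beta$ values. We use two known bounds, both valid for non-linear codes. The cut-set bound [5] is
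$$F\le\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}.\tag{1}$$
For $k=d=n-1$, Tian [6] proved that the tradeoff of determinant codes [10] is optimal among all codes. That is,
$$F\le\frac{k+1}{\ell+2}\Big(\ell\alpha+\frac{k\beta}{\ell+1}\Big),\qquad \ell=0,\dots,k-1.\tag{2}$$
For $k\le4$ this was known earlier [5], [7].

*Notation.* Logarithms are binary unless a base is shown, and $[B]=\{1,\dots,B\}$. For a uniform message $M$ and $T\subseteq[B]$, let
$$h_s(T)=H\big(f_s(M)\mid (M_j)_{j\notin T}\big).$$
Let $\bar h_s(j)$ be the average of $h_s(T)$ over all sets of size $j$.

### B. Example

Take $n=3$, $k=d=2$ and $t=1$, for which linear MDS codes have cost $4$. Let $q=p^2$ for a prime $p>B$, and write $m_j=(a_j,b_j)\in\mathbb F_p^2$. The three nodes store the vectors $a$, $b$ and $a+b$. A helper holding $u$ sends the checksums $\sum_ju_j$ and $\sum_jju_j$. The stale node then knows the change in its own two checksums, which reveals the position and value of the change in its contents. The cost is $2$.

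Now let $q=p^3$, and give each of the three digits of a symbol to a different pair of nodes. Four checksums again suffice, so the cost is $4/3$, but this code is not MDS. Our construction adds its checksums onto a small part of an MDS-coded message, called the mask. This needs no extra storage. However, half of the recovered checksums are then shifted by an unknown offset that depends on the mask.

A scalar model shows how to deal with the offset. Suppose the checksums $(\sigma_1,\sigma_2)$ change by $(e,je)$, and the node learns only $e$ and $je+v$, with $v$ unknown. If $(j,v)$ and $(j',v')$ both explain the data, then $v'=v+\delta$ with $\delta=(j-j')e$.

Suppose the node also learns the change in a *tag* $\varphi(\theta)$, where $\theta=v-(j-j')\sigma_1$. The first explanation predicts the change $\varphi(\theta-\delta)-\varphi(\theta)$. The second predicts $\varphi(\theta)-\varphi(\theta+\delta)$. For $\varphi(\theta)=\theta^2$ these differ unless $\delta=0$, but this tag is as long as a checksum. For vectors, Behrend's construction gives a tag with the same property and negligible length.

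## III. Lower Bounds for Arbitrary Codes

We first show that every one-way update protocol yields exact-repair codes.

**Lemma 1.** Suppose a code has a one-way protocol with download $\gamma$. Then, along a sequence $N\to\infty$, there are $(d+1,k,d)$ exact-repair codes with
$$F=N(2t\log q-o(1)),\qquad \alpha=N\max_s\bar h_s(2t),\qquad\beta=N\gamma/d.$$

*Proof.* Keep only $d+1$ nodes. A *subcube* is a set of $q^{2t}$ messages obtained by fixing all symbols outside a set of $2t$ positions. Any two messages in a subcube are within distance $t$ of a common message, which could be the stale one. Hence, if they produce the same replies to $s$, they have the same value of $f_s$. Each subcube is therefore the file set of an exact-repair code whose repair data are the replies.

Take $N_0$ copies of one such code, where $q^{2t}$ divides $N_0$. Keep only the file sequences in which all messages of the subcube occur equally often. There are $2^{N_0(2t\log q-o(1))}$ of these, and discarding files preserves recovery and repair. The sequences stored at node $s$ now have a fixed empirical distribution. They therefore number at most $2^{N_0\eta}$, where $\eta$ is the entropy of $f_s$ on the subcube.

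Finally, take the product of these codes over all subcubes and all relabelings of the $d+1$ nodes. Let $N$ be the total number of copies. The average of $\eta$ over subcubes is $\bar h_s(2t)$. The average logarithmic size of a reply, over ordered pairs of nodes, is at most $\gamma/d$. This gives the stated parameters. ∎

**Theorem 1.** Under any code, a one-way protocol has cost at least $\frac{4d}{k(2d-k+1)}$.

*Proof.* Lemma 1 and (1) give $2t\log q\le\big(kd-\binom k2\big)\gamma/d$. ∎

## IV. Codes Meeting the Lower Bounds

### A. Encoding

For linear exact-repair codes over a prime field $\mathbb F_p$, we count $F,\alpha,\beta$ in field elements. Such a code has $\alpha\times F$ encoding matrices $C_i$. For each task it has $\beta\times\alpha$ matrices $S_i$ and $\alpha\times\beta$ matrices $R_i$ with
$$C_s=\sum_{i\in D}R_iS_iC_i.$$
Call the code *regular* if, for every task and every $r$-subset $J\subseteq D$, the block row $[R_i]_{i\in J}$ has rank $r\beta$. This property is preserved by direct sums and will be needed in Section VI. The following known codes exist for all large primes $p$. We check that each is regular.

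*Minimum-bandwidth (MBR) codes* [8]. These have $(F,\alpha,\beta)=(kd-\binom k2,d,1)$, with each $C_s$ of rank $d$. The square matrix $[R_i]_{i\in D}$ is therefore invertible.

*Minimum-storage (MSR) codes* [9]. For $1\le k'\le k$, there is a code with $\alpha=(d-k'+1)\beta$ and $F=k'\alpha$ in which any $k'$ nodes determine the file. Its parameters do not depend on $p$. Among the files that vanish at $k'-1$ given helpers, node $s$ still takes every value. So the other $d-k'+1\ge r$ matrices $R_i$ form a surjective square matrix, which is invertible.

*Determinant codes* [10]. For $d=k$ and each *mode* $\ell\in[k]$, these have
$$(F,\alpha,\beta)=\Big(\ell\tbinom{k+1}{\ell+1},\ \tbinom k\ell,\ \tbinom{k-1}{\ell-1}\Big).$$
We use their multilinear description, as in [11]. Let $V=\mathbb F_p^k$, and take functionals $\psi_1,\dots,\psi_n$ on $V$, any $k$ of which are independent. A file is an element $X$ of the kernel of the wedge map $V\otimes\bigwedge^\ell V\to\bigwedge^{\ell+1}V$. Node $i$ stores $X_i=(\psi_i\otimes1)X$.

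Let $(e_i)_{i\in D}$ be the basis dual to $(\psi_i)_{i\in D}$. Then $X=\sum_i e_i\otimes X_i$, so $\sum_i e_i\wedge X_i=0$. Applying the contraction $\iota$ by $\psi_s$ gives $X_s=\sum_i e_i\wedge\iota X_i$. Thus helper $i$ sends $\iota X_i\in\bigwedge^{\ell-1}\ker\psi_s$, and $R_iu=e_i\wedge u$. Since $\iota R_iu=\psi_s(e_i)u$ and $\psi_s(e_i)\ne0$, each $R_i$ is injective. As $r=1$, the code is regular.

For any linear exact-repair code with $p>B$, and $x=(x_1,\dots,x_B)\in(\mathbb F_p^F)^B$, define the checksums
$$\sigma_i(x)=\Big(\sum_{j=1}^Bj^{\,l}C_ix_j\Big)_{l=0}^{2t-1}.$$
Writing $\hat S_i=I_{2t}\otimes S_i$ and $\hat R_i=I_{2t}\otimes R_i$, we have
$$\sigma_s(x)=\sum_{i\in D}\hat R_i\hat S_i\sigma_i(x).\tag{3}$$
The *symbolwise code* has alphabet $\mathbb F_p^F$ and stores $(C_im_j)_{j\in[B]}$ at node $i$. It is additive, and any $k$ nodes determine the message. It is MDS when $F=k\alpha$ and $k$ divides $B$.

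### B. Update Algorithm and Performance

**Theorem 2.** The symbolwise code has a one-way protocol of cost $2d\beta/F$. With an MBR code, this meets Theorem 1. With an MSR code with $k'=k$, it gives additive MDS codes of cost $2d/(kr)$.

*Proof.* Helper $i$ sends $\hat S_i\sigma_i(m')$, which has $2t\beta$ entries. By (3), the stale node obtains $\sigma_s(m'-m)$. Any $2t$ columns of the Vandermonde matrix $(j^{\,l})$ are independent. The checksums therefore determine the sequence $(C_s(m'_j-m_j))_j$, which has at most $t$ non-zero terms. ∎

## V. Lower Bounds for Arbitrary MDS Codes

The MDS property limits how much a node's contents can depend on a few symbols. In turn, this limits $\alpha$ in Lemma 1.

**Lemma 2.** For an MDS code and any node $s$,
$$\bar h_s(2t)\le2\bar h_s(t)\qquad\text{and}\qquad\bar h_s(j)\ge\frac jk\log q\quad(0\le j\le B).$$

*Proof.* We have $h_s(T)=H(f_s(M),(M_j)_{j\notin T})-(B-|T|)\log q$, which is submodular in $T$. Averaging the submodular inequalities shows that $\bar h_s$ is concave. Also $\bar h_s(0)=0$, and $\bar h_s(B)=\frac Bk\log q$ by the MDS property. Both claims follow. ∎

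**Lemma 3.** Consider an MDS code with a protocol of either kind. Fix a task $(s,D)$, a $t$-set $T\subseteq[B]$ and an $r$-set $J\subseteq D$. Let $M$ be uniform, and obtain $M'$ by independently resampling its symbols in $T$. Let $Y=(f_i(M'))_{i\in D\setminus J}$, and let $U$ be everything sent by the helpers in $J$. Then
$$h_s(T)\le H(U\mid f_s(M),Y).$$

*Proof.* The triple $(f_s(M),Y,U)$ determines the whole conversation, and hence $f_s(M')$. Together with the $k-1$ nodes in $Y$, this determines $M'$. Moreover, $H(f_s(M)\mid M')=h_s(T)$. Therefore
$$B\log q+h_s(T)=H(M',f_s(M))\le H(f_s(M),Y)+H(U\mid f_s(M),Y).$$
The pair $(f_s(M),Y)$ takes at most $q^B$ values, which proves the claim. ∎

**Theorem 3.** Under any MDS code, the cost of a one-way protocol is at least

(a) $\frac{4d}{r(4k-r-1)}$, if $d\le2k-2$;

(b) $c_k$, if $d=k$;

(c) $\frac{2d}{kr}$, if the code is additive.

*Proof.* Apply Lemma 3 to the $r$ helpers with the smallest replies. This gives $h_s(T)\le r\gamma/d$ for every $t$-set $T$. By Lemma 2, $\bar h_s(2t)\le2r\gamma/d$. The codes of Lemma 1 therefore satisfy
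$$\alpha\le2r\beta.$$

(a) Here $2r\le d$, so (1) gives $F\le\big(2rk-\frac{r(r+1)}2\big)\beta$. The cost is the limit of $2d\beta/F$, and the bound follows.

(b) Substitute $\alpha\le2\beta$ and $\ell=\lfloor k/2\rfloor$ in (2). This gives $F\le\frac{2k(k+1)}{k+2}\beta$ for even $k$, and $F\le\frac{2(k^2+2k-1)}{k+3}\beta$ for odd $k$. In both cases $2k\beta/F\ge c_k$.

(c) We adapt the MDS argument of [1]. Fix a task and an $r$-set $J\subseteq D$. By Lemma 2, there is a $2t$-set $T$ such that $f_s$ maps the messages supported on $T$ onto a group $W$ of size at least $q^{2t/k}$. By the MDS property, each $u\in W$ equals $f_s(m_u)$ for a message $m_u$ whose encoding vanishes on $D\setminus J$.

For distinct $u,u'\in W$, write $u-u'=f_s(e-e')$ with $e$ and $e'$ of weight at most $t$. The stale messages $m_u-e$ and $m_{u'}-e'$ give node $s$ the same contents. So the replies of $J$ must distinguish $m_u$ from $m_{u'}$, and they carry at least $\frac{2t}k\log q$ bits. Averaging over $J$ gives the bound. ∎

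Part (b) is the only place where (2) is used. Without (2), part (a) still gives $2k/(2k-1)$ for $d=k\ge2$.

**Theorem 4.** Under any MDS code, an interactive protocol has cost at least $d/(kr)$.

*Proof.* Fix a task. By Lemma 2, choose a $t$-set $T$ with $h_s(T)\ge\frac tk\log q$, and draw $(M,M')$ as in Lemma 3. Given $(f_s(M),Y)$, one can simulate the protocol by reading $U$ one bit at a time, and the simulation stops when $U$ ends. The possible strings $U$ thus form a prefix-free set. By Lemma 3, the expected length of $U$ is at least $\frac tk\log q$. Averaging over $J$ shows that the expected total download is at least $\frac dr\cdot\frac tk\log q$. ∎

## VI. MDS Codes Meeting the Lower Bounds

We now show that the cost $2d\beta/F$ of Theorem 2 can be approached by MDS codes whenever the underlying code is regular and $\alpha\le2r\beta$.

### A. Encoding

Start with fixed parameters satisfying $\alpha\le2r\beta$ for which regular codes exist over all large prime fields. Fix a multiple $B\ge2t$ of $k$, and let $p$ be a large prime.

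Replace the code by the direct sum of its $n!$ relabelings, and then by $\lceil\log p\rceil$ copies of that sum. Regularity and the ratios $F:\alpha:\beta$ are unchanged. Now $F,\alpha,\beta=\Theta(\log p)$, and $k$ divides $F$. The joint rank of $j$ nodes depends only on $j$, so it is concave in $j$. It is therefore at least $jF/k$ for $j\le k$.

Put $a=2t\alpha$ and $b=2t\beta$. Regularity gives $rb\le a$. For a $t$-set $T\subseteq[B]$, let
$$E_T=\Big\{\Big(\sum_{j\in T}j^{\,l}u_j\Big)_{l=0}^{2t-1}:u_j\in\mathbb F_p^\alpha\Big\}\subseteq\mathbb F_p^a.$$
This space contains every change of $\sigma_s$ caused by modifications in $T$. Its dimension is $t\alpha\le rb$.

**Lemma 4.** For large $p$, there exist the following matrices.

(a) Matrices $P_1,\dots,P_n$ of size $\frac Fk\times\alpha$, such that any $k$ of the $P_iC_i$ stack to an invertible matrix.

(b) For each task, an $rb\times a$ matrix $\pi$ that is injective on every $E_T$, and such that $\pi[\hat R_i]_{i\in J}$ is invertible for every $r$-set $J\subseteq D$.

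(c) For each task, $a\times ka$ matrices $G_1,\dots,G_n$, any $k$ of which stack to an invertible matrix, such that
$$\pi G_s=\sum_{i\in D}\pi\hat R_iG_i^\circ.\tag{4}$$
Here $G_i^\circ$ denotes the first $b$ rows of $G_i$.

*Proof.* We choose the matrices in the order listed. Each rank condition is implied by the non-vanishing of a minor, which has degree $O(\log p)$ in the free entries. The number of conditions does not depend on $p$. By the Schwartz–Zippel lemma, it suffices to satisfy each condition separately.

(a) By Rado's theorem [17], one can choose $F/k$ vectors from each of $k$ subspaces, all independent, provided that any $j$ of the subspaces span dimension at least $jF/k$. The row spaces of the $C_i$ have this property.

(b) Each condition asks that $\pi$ be injective on a subspace of dimension at most $rb$. For the second kind of condition, this uses the fact that $[\hat R_i]_{i\in J}$ has rank $rb$, by regularity.

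(c) Since $d\le kr$, we have $db\le ka$. Take the $G_i^\circ$, $i\in D$, to be disjoint sets of rows of the $ka\times ka$ identity matrix. By (b), $\pi$ has full row rank, so we can append rows to obtain an invertible matrix $\bar\pi$. Equation (4) prescribes the first $rb$ rows of $\bar\pi G_s$. All other rows of $\bar\pi G_s$ and of the $G_i$, $i\ne s$, are free.

It remains to check that the prescribed rows of any $k$ nodes are independent, since they can then be completed to a basis. This is clear if $s$ is not among the nodes. Otherwise the nodes omit some $r$-set $J\subseteq D$. On the coordinates assigned to $J$, the prescribed rows of $s$ form the invertible matrix $\pi[\hat R_i]_{i\in J}$, and the other prescribed rows vanish. ∎

The only non-linear ingredient is the following form of Behrend's construction.

**Lemma 5.** There is a map $\varphi:\mathbb F_p^a\to\mathbb F_p^\lambda$, with $\lambda$ bounded as $p\to\infty$, such that
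$$\varphi(\theta-\delta)+\varphi(\theta+\delta)=2\varphi(\theta)\quad\Longrightarrow\quad\delta=0.$$

*Proof.* Lift $\theta$ to an integer vector in $\{0,\dots,p-1\}^a$. Form a bit string from the parities of its coordinates and the binary expansion of its squared Euclidean norm. This string has length $a+\lceil\log(ap^2)\rceil=O(\log p)$. Cut it into blocks of at most $\lfloor\log_3p\rfloor$ bits, and read each block as a number in base $3$. These $O(1)$ numbers form $\varphi(\theta)$.

Adding two such numbers produces no carry, and the sum is less than $p$. The displayed equation therefore holds digit by digit, which forces the three bit strings to be equal.

Let $u,v,w$ be the lifts of $\theta-\delta,\theta,\theta+\delta$. Each coordinate of $u+w-2v$ is even, divisible by $p$, and less than $2p$ in absolute value. Hence $u+w=2v$. The three norms are equal, so $\|u-w\|^2=2\|u\|^2+2\|w\|^2-4\|v\|^2=0$. Thus $u=v=w$ and $\delta=0$. ∎

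Let $\nu=n\binom{n-1}d$ be the number of tasks, and put $\mu=\nu\binom Bt^2\lambda$. We first encode one *stripe* $(x,y,w)$. It consists of data $x\in(\mathbb F_p^F)^B$, a mask $y^\tau\in\mathbb F_p^{ka}$ for each task $\tau$, and further masks $w_0,\dots,w_{k-1}\in\mathbb F_p^\mu$. Node $i$ stores three parts.

1. *Body.* The blocks $P_iC_ix_j$ for $j\in[B]$.

2. *Headers.* For each task $\tau=(s,D)$, using the matrices of that task, the vector
$$g_i^\tau=G_iy^\tau+\begin{cases}\sigma_s(x)&\text{if } i=s,\\ (\hat S_i\sigma_i(x),0,\dots,0)&\text{if } i\in D,\\ 0&\text{otherwise.}\end{cases}$$

3. *Tag.* The vector $\Phi(x,y)+\sum_{l=0}^{k-1}i^{\,l}w_l$, where $\Phi$ is defined next.

For a task $\tau=(s,D)$, write $g=g_s^\tau$. For $i\in D$, let $g_i^\circ$ be the first $b$ entries of $g_i^\tau$, and put $z=\sum_{i\in D}\hat R_ig_i^\circ$. By (3) and (4),
$$z=\sigma_s(x)+\sum_{i\in D}\hat R_iG_i^\circ y^\tau,\qquad g=\sigma_s(x)+G_sy^\tau,\qquad\pi z=\pi g.\tag{5}$$
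By Lemma 4(b), there are linear maps $Q_T:\mathbb F_p^{rb}\to\mathbb F_p^a$ such that $Q_T\pi$ is the identity on $E_T$. For each ordered pair $(T,\tilde T)$ of $t$-sets, put
$$\Lambda=(Q_T-Q_{\tilde T})\pi,\qquad\theta=z-g-\Lambda g.\tag{6}$$
The vector $\Phi(x,y)\in\mathbb F_p^\mu$ lists $\varphi(\theta)$ for all triples $(\tau,T,\tilde T)$.

The full code consists of $B$ stripes. **Message symbol $j$ consists of the block $x_j$ of every stripe, together with all masks of stripe $j$.** A modification in $T$ therefore changes masks only in the stripes indexed by $T$. The alphabet size is given by
$$\log_pq=BF+k\nu a+k\mu.\tag{7}$$

### B. Update Algorithms and Performance

Let $L_i$ be the vector of all bodies and headers at node $i$. It is an $\mathbb F_p$-linear function of the message. The bodies at any $k$ nodes determine $x$ in each stripe, by Lemma 4(a). Their headers then determine $y$, by Lemma 4(c). So for any $k$-set $K$ of nodes, there are matrices $A_i$ with $L_s=\sum_{i\in K}A_iL_i$.

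Put $\omega=2t(2tF/k+\nu a)$. Let $\Omega$ be a Vandermonde matrix with $\omega$ rows and one column for each entry of $L_s$. There are $O(\log p)$ columns, so the evaluation points can be distinct. No non-zero vector of weight at most $\omega$ lies in the kernel of $\Omega$.

**Algorithm 1** (one-way update for the task $\tau=(s,D)$, with a fixed $k$-set $K\subseteq D$).

*Helpers:*

1. Each $i\in D$ sends $g_i^\circ$, for the task $\tau$, from every stripe.
2. Each $i\in K$ sends its tags from all stripes.
3. Each $i\in K$ sends $\Omega A_iL_i$.

*Stale node:* Find any two messages $\tilde m,\tilde m'$ at distance at most $t$, such that $\tilde m$ gives the stored contents and $\tilde m'$ gives the received replies. Store $f_s(\tilde m')$.

**Theorem 5.** Algorithm 1 is correct. Its cost is at most $2d\beta/F+O(1/B)+o(1)$. The implied constant does not depend on $B$ or $p$, and the last term tends to zero as $p\to\infty$ with $B$ fixed.

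*Proof.* Let $(m,m')$ be the true pair and $(\tilde m,\tilde m')$ the pair found. Let $T$ and $\tilde T$ be $t$-sets containing their respective modified positions. Tildes and primes will indicate the message from which a quantity is computed. We show that $f_s(m')=f_s(\tilde m')$.

*Tags.* The tags of a stripe are values of a polynomial of degree less than $k$. By step 2, $m'$ and $\tilde m'$ therefore give the same tags at node $s$.

*Stripes outside $T\cup\tilde T$.* Fix such a stripe. Neither update changes its masks, although the masks under $m$ and $\tilde m$ may differ. Let
$$\Delta=\sigma_s(x'-x)\in E_T,\qquad\tilde\Delta=\sigma_s(\tilde x'-\tilde x)\in E_{\tilde T},\qquad\delta=\Delta-\tilde\Delta.$$
By (5), the first update adds $\Delta$ to both $z$ and $g$, and the second adds $\tilde\Delta$ to both $\tilde z$ and $\tilde g$.

The stale contents agree, so $g=\tilde g$. The replies in step 1 agree, so $z+\Delta=\tilde z+\tilde\Delta$, that is, $\tilde z-z=\delta$. Since $\pi z=\pi g=\pi\tilde g=\pi\tilde z$, we obtain $\pi\Delta=\pi\tilde\Delta$. For the pair $(T,\tilde T)$ in (6), it follows that
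$$\Lambda\Delta=\Lambda\tilde\Delta=Q_T\pi\Delta-Q_{\tilde T}\pi\tilde\Delta=\delta.$$
Consequently
$$\theta'=\theta-\delta,\qquad\tilde\theta=\theta+\delta,\qquad\tilde\theta'=\tilde\theta-\delta=\theta.$$

The two updates start from the same tag at node $s$ and end at the same tag. Neither changes its masks $w_l$, so both change $\Phi$ by the same amount. The entry indexed by $(\tau,T,\tilde T)$ gives
$$\varphi(\theta-\delta)-\varphi(\theta)=\varphi(\theta)-\varphi(\theta+\delta).$$
By Lemma 5, $\delta=0$.

The sequence $\big(C_s(x'_j-x_j)-C_s(\tilde x'_j-\tilde x_j)\big)_j$ has at most $2t$ non-zero terms, and its $2t$ checksums form $\delta$. It is therefore zero, so the two updates change the body at $s$ equally. Every header at $s$, for every task, is a mask term plus a linear function of $\sigma_s(x)$. So the headers also change equally.

*The remaining stripes.* Since the stale contents agree,
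$$L_s(m')-L_s(\tilde m')=L_s(m'-m)-L_s(\tilde m'-\tilde m).$$
We have shown that this vector vanishes outside at most $2t$ stripes. In each of these, it is supported on the headers and the at most $2t$ body blocks indexed by $T\cup\tilde T$. Its weight is thus at most $\omega$. By step 3 it lies in the kernel of $\Omega$, so it is zero. This proves correctness.

The download is $Bdb+kB\mu+k\omega$ elements of $\mathbb F_p$. By (7), the cost is at most
$$\frac{2d\beta}F+\frac{k\omega}{tBF}+\frac{k\mu}{tF}.$$
The ratio $\omega/F$ does not depend on $B$ or $p$. For fixed $B$, $\mu$ stays bounded while $F\to\infty$. ∎

**Theorem 6.** The code of Section VI-A is MDS.

*Proof.* Any $k$ nodes determine $x$ and $y$ in each stripe, as noted above. They can then subtract $\Phi(x,y)$ from their tags and interpolate $w$. Each node stores $B(BF/k+\nu a+\mu)$ field elements, which equals $\frac Bk\log_pq$ by (7). ∎

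We can now match the bounds of Sections III and V.

**Theorem 7.** Fix $n>d\ge k\ge1$ and $t\ge1$. Let $\Gamma$ be the infimum of the one-way cost over all $B$, $q$ and MDS codes.

(a) If $d\ge2k-2$, then $\Gamma=\frac{4d}{k(2d-k+1)}$.

(b) If $d=k$, then $\Gamma=c_k$. That is, $\Gamma=\frac{k+2}{k+1}$ for even $k$, and $\Gamma=\frac{k(k+3)}{k^2+2k-1}$ for odd $k$.

(c) If $k<d<2k-2$, then
$$\frac{4d}{r(4k-r-1)}\le\Gamma\le\frac{4d}{r\max\{3k,\,4(k-r)\}},$$
and the two sides differ by a factor of at most $5/4$.

*Proof.* The lower bounds are Theorems 1 and 3. By Theorems 5 and 6, $\Gamma\le2d\beta/F$ for any direct sum of the codes of Section IV-A that has $\alpha\le2r\beta$.

(a) The MBR code has $\alpha=d\beta$, and $d\le2r$ in this range.

(b) The case $k=1$ is covered by (a). For $k\ge2$, let $\ell=\lfloor k/2\rfloor$ and take the direct sum of the determinant codes of modes $\ell$ and $k-\ell$. Then
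$$\beta=\binom k\ell,\qquad\alpha=2\beta,\qquad F=(k+1)\Big(\frac\ell{\ell+1}+\frac{k-\ell}{k-\ell+1}\Big)\beta.$$
For either parity of $k$, this gives $2k\beta/F=c_k$.

(c) Here $2\le r\le k-2$. The MSR code with $k'=k-r$ has $\alpha=2r\beta$ and $F=2r(k-r)\beta$. Alternatively, combine copies of the MBR code with copies of the MSR code with $k'=k$, so that the former contribute a fraction $r/(k-1)$ of $\beta$. This gives $\alpha=2r\beta$ and $F=\frac32kr\beta$. The better of the two gives the upper bound. Finally, $4k-r=3k+(k-r)\le\frac54\max\{3k,4(k-r)\}$. ∎

With interaction, additive codes are already optimal.

**Theorem 8.** For every multiple $B\ge2t$ of $k$, the infimum of the interactive cost over alphabets and MDS codes is $d/(kr)$.

*Proof.* The lower bound is Theorem 4. For the upper bound, use the symbolwise code built from $\lceil\log p\rceil$ copies of an MSR code with $k'=k$. The helpers act as in Theorem 2, but only for the checksums with $l<t$. For each $t$-set of positions, at most one value of $f_s(m')$ is consistent with these checksums. This leaves at most $\binom Bt$ candidates.

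Read the candidates as polynomials of degree less than $B\alpha$. For large $p$ we have $p>B\alpha\binom Bt^2$, so there is a point of $\mathbb F_p$ at which distinct candidates take distinct values. The stale node sends this point to $k$ helpers. The true value at the point is a linear function of their contents, so one field element from each of them reveals it and identifies $f_s(m')$.

The download is at most $(td\beta+k)\lceil\log p\rceil$ bits, and $\log q=F\log p$. The cost therefore tends to $d\beta/F=d/(kr)$. ∎

The stale node sends only $k$ field elements in this protocol, so Theorem 8 also holds if its transmissions are counted.

## VII. Summary and Open Problems

For long messages over large alphabets, the download of $2k$ symbols found in [1] is a consequence of linearity. With $k$ helpers, arbitrary MDS codes need $c_k=1+O(1/k)$ symbols per modification without interaction, and one symbol with interaction. With at least $2k-2$ helpers, the MDS requirement does not increase the least one-way cost.

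The exact one-way cost of MDS codes for $k<d<2k-2$ is not determined here. Any better outer bound for exact repair at $\alpha=2r\beta$ carries over through Lemma 1, and any better regular code carries over through Theorem 5. Our non-linear code needs very large symbols, is not systematic, and is decoded by search. It remains open how much of the gain survives for small alphabets or for systematic codes.
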